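\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Oc{\mathcal{O}}
\def\Gc{\mathcal{G}}
\def\Cc{\mathcal{C}}

\begin{document}

\title{Adversarial Training and its Continuous-time Approximation:\\
A Short Proof Through a Coin-tossing Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adversarial training with a small learning rate follows a stochastic
differential equation. Gu, Guo and Li showed that the weak error of this
approximation is of second order for every $\Cc^3$ test function with
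polynomially growing derivatives. This paper gives a short, self-contained
proof. The algorithm and the diffusion are both compared with one auxiliary
chain driven by coin tosses, whose regularity follows from the chain rule.
Derivatives of stochastic flows, Kolmogorov equations and It\^o--Taylor
expansions are not needed. Two examples then clarify the role of the growth
conditions that are implicit in the original argument.
\end{abstract}

\section{Introduction}

Models trained by gradient descent can be very accurate and still be misled by
tiny changes to their inputs \cite{Szegedy}. Adversarial training \cite{Madry}
counters this weakness by letting an adversary move each mini-batch uphill in
the loss before the learner takes a step downhill.

To explain the effect of the adversary, Gu, Guo and Li \cite{GGL} describe the
training process by a stochastic differential equation (SDE). Their main result,
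\cite[Theorem 1]{GGL}, bounds the weak error by $C\eta^2$, where $\eta$ is the
learning rate. Its proof matches one-step moments by an It\^o--Taylor expansion
and then invokes a general theorem of Li, Tai and E \cite{LTE19}. Most of the
difficulty lies in that theorem. It needs three derivatives of
$\theta\mapsto\E[f(\Theta_t)\mid\Theta_0=\theta]$, where $\Theta$ solves the
SDE. These come from differentiating the solution three times in its initial
value and estimating the moments of each derivative.

This raises a question: can the same bound, for the same test functions, be
reached without differentiating the diffusion? The answer is yes.

\paragraph{Our work}
We introduce a third process, which takes a midpoint step along the drift and
adds coin-tossing noise. The noise of the SDE over one step has size $\eta$, so
each step of this process applies one of finitely many smooth maps
$\mathrm{id}+\eta h$. By the chain rule, composition with such a map increases a
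weighted $\Cc^3$ seminorm by a factor of at most $1+C\eta$. This deterministic
inequality replaces the regularity theory of the SDE. Taylor's formula and a
telescoping sum then place both the algorithm and the diffusion within $C\eta^2$
of the third process. From stochastic calculus we use only the well-posedness of
Lipschitz SDEs and the basic moment inequalities.

The training dynamic of \cite{GGL} is written with an unspecified remainder
$\Oc(\eta^3)$. Theorem \ref{thm:main} is their theorem, with the dynamic
understood as in their proof. As a complement, Theorem \ref{thm:local} drops the
growth conditions implicit in that proof and determines exactly when the
conclusion survives. For a finite training set it always does.

\paragraph{Related works}
Weak approximation of stochastic gradient descent (SGD) by SDEs is developed in
\cite{LTE17,LTE19}, following Milstein \cite{Milstein}; see \cite{HLLL,GKK} for
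proofs through the Kolmogorov equation.

Two works are closest to ours, and the propagation of smoothness through a
discrete step by the chain rule appears in both. Feng, Li and Liu \cite{FLL}
apply it to SGD itself, and obtain second order when the sample losses have seven
bounded derivatives and the test function has six. That route is not available
here, since the training update need not be globally Lipschitz or three times
differentiable. Cerrai, Li, Nair and Yoon \cite{CLNY} apply it to the Gaussian
Euler scheme, and show that this scheme agrees with SGD to second order on test
functions with three bounded derivatives. Their comparison is between two
discrete processes; the Euler scheme follows its SDE only to first order. The
contribution here is a single auxiliary chain that is close to both processes,
needs no smoothness beyond that of the SDE coefficients, and accommodates
polynomial growth.

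The remaining tools are classical. The telescoping sum is Lindeberg's replacement
argument \cite{Lindeberg}; our notion of consistency is a quantitative form of
the local consistency in \cite{KD}; Runge--Kutta drifts with discrete random
variables are standard for SDEs with small noise \cite{MT}; and stability of
finite averaging schemes in weighted spaces is studied in \cite{DTV}.

\paragraph{Organization}
Section \ref{sec:setting} recalls the algorithm. Section \ref{sec:approx} reduces
the approximation theorem to three lemmas and states the complement. Section
\ref{sec:proof} contains the proofs, and Section \ref{sec:examples} the examples.

\paragraph{Notations}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a
multilinear map, and $w(\theta):=1+|\theta|$. For a random variable,
$\|Z\|_m:=(\E|Z|^m)^{1/m}$.
\item $\phi',\phi'',\phi'''$, or $\phi^{(k)}$, are the derivatives of $\phi$.
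The class $\Gc^3$ consists of the $\Cc^3$ functions whose derivatives of order
$0,\dots,3$ grow at most polynomially.
\item The constants $C,C_m,q$ may change from line to line. They never depend on
$\eta$, on the current state $\theta$, or on time. A quantity is $\Oc(\eta^k)$ if
its norm is at most $C\eta^kw(\theta)^q$.
\end{itemize}

\section{Problem Setting}\label{sec:setting}

Let $L:\R^{d_\theta}\times\R^d\to\R$ be a loss function, $\P_x$ the law of the
data, and $\lambda R$ a penalty on perturbations with $\nabla R(0)=0$. Fix a batch
size $B$, a number $K$ of inner steps, an initial point $\theta_0$ and a horizon
$T>0$. The learning rate $\eta$ ranges over $(0,1\wedge T)$, and
$N:=\lfloor T/\eta\rfloor$.

At step $t$, adversarial training \cite[Algorithm 2]{GGL} draws fresh independent
samples $\widehat x_1,\dots,\widehat x_B$ from $\P_x$, sets $\delta_0=0$, and
computes
\begin{equation}\label{eq:algo}
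\begin{aligned}
\delta_k&=\delta_{k-1}+\frac{\eta}{B}\sum_{j=1}^B
 \nabla_xL(\theta_t,\widehat x_j+\delta_{k-1})-\eta\lambda\nabla R(\delta_{k-1}),
 \qquad 1\le k\le K,\\
\theta_{t+1}&=\theta_t-\frac{\eta}{B}\sum_{j=1}^B
 \nabla_\theta L(\theta_t,\widehat x_j+\delta_K).
\end{aligned}
\end{equation}
The theorem of \cite{GGL} concerns the expansion of this update in $\eta$,
equation (3.4) of that paper:
\begin{equation}\label{eq:train}
\theta_{t+1}=\theta_t-\eta U(\theta_t)-\eta^2V(\theta_t)+r(\theta_t).
\end{equation}
Here, with $\nabla_{x\theta}L=(\partial_{\theta_i}\partial_{x_j}L)_{i,j}$,
\[
U(\theta):=\frac1B\sum_{j=1}^B\nabla_\theta L(\theta,\widehat x_j),\qquad
V(\theta):=\frac K{B^2}\sum_{i,j=1}^B
 \nabla_{x\theta}L(\theta,\widehat x_j)\nabla_xL(\theta,\widehat x_i).
\]
The third-order remainder $r$ is a measurable function of $\theta$, $\eta$ and the
current batch. Its size is specified in \eqref{eq:reading} below.

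\section{Continuous-time Approximation}\label{sec:approx}

\paragraph{Notation}
For $x\sim\P_x$, define the following functions of $\theta$:
\[
g:=\E L,\qquad I:=\E\nabla_xL,\qquad H:=\E|\nabla_xL|^2,\qquad
\Sigma:=\operatorname{Var}(\nabla_\theta L).
\]
The SDE of \cite{GGL} is
\begin{equation}\label{eq:sde}
d\Theta_t=b(\Theta_t)\,dt+\sqrt\eta\,S(\Theta_t)\,dW_t,\qquad
b:=b_0+\eta b_1,\qquad S:=(\Sigma/B)^{1/2},
\end{equation}
where $W$ is a standard Brownian motion in $\R^{d_\theta}$ and
\begin{equation}\label{eq:coef}
G:=g+\frac{K\eta}{2B}\big(H-|I|^2\big),\qquad b_0:=-\nabla G,\qquad
b_1:=-\frac K2\nabla|I|^2-\frac14\nabla|\nabla G|^2.
\end{equation}

\paragraph{Assumptions}
The three assumptions below are those of \cite{GGL}, in the same order.

\begin{Assumption}\label{ass:1}
$L\in\Cc^3$ and $\E|L(\theta,x)|<\infty$ for every $\theta$. On each bounded set
of $\theta$, the functions $\nabla_xL$ and $\nabla_{x\theta}L$ are
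$\P_x$-almost surely bounded by a constant.
\end{Assumption}

\begin{Assumption}\label{ass:2}
For each $\eta$, the coefficients $b_0$, $b_1$ and $\sqrt\eta\,S$ are Lipschitz
and belong to $\Gc^3$.
\end{Assumption}

\begin{Assumption}\label{ass:3}
There is a function $\ell\ge0$, with all moments finite under $\P_x$, such that
\[
|\nabla_\theta L(\theta,x)|\le\ell(x)w(\theta),\qquad
|\nabla_{x\theta}L(\theta,x)\nabla_xL(\theta,x)|\le\ell(x)w(\theta).
\]
\end{Assumption}

The bounds in Assumption \ref{ass:2} are automatically uniform in $\eta$. Indeed,
$S$ does not depend on $\eta$, while $b_0$ and $b_1$ are polynomials in $\eta$ of
degree at most two, and so are recovered by interpolation from three fixed
learning rates.

We understand the higher-order terms of \eqref{eq:train} as follows: for every
$\theta$ and every $m\ge2$,
\begin{equation}\label{eq:reading}
\|V(\theta)\|_m\le C_mw(\theta),\qquad
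\|r(\theta)\|_m\le C_m\eta\,w(\theta),\qquad
\|r(\theta)\|_2=\Oc(\eta^3).
\end{equation}
This records how these terms are treated in \cite[Section 6]{GGL}. There,
Assumption \ref{ass:3} is applied to every term of $V$, including those with
$i\ne j$; the remainder is bounded by $\eta\,w(\theta)$; and the symbol
$\Oc(\eta^3)$ is carried through the one-step moments with a polynomially growing
constant. Some condition of this kind is necessary (Section \ref{sec:examples}),
and Section \ref{sec:local} identifies the exact one.

The proof is organized around one property, shared by all the processes involved.

\begin{Definition}[Consistency]
A Markov chain on $\R^{d_\theta}$, depending on $\eta$, is \emph{consistent} if
its one-step difference $D$ from each state $\theta$ satisfies
\begin{equation}\label{eq:C1}
\|D\|_m\le C_m\eta\,w(\theta)\qquad\text{for all }m\ge2,
\end{equation}
and can be written as $D=\eta(b+\xi)+\rho$ with
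\begin{equation}\label{eq:C2}
\E\xi=0,\qquad \E[\xi\xi^T]=SS^T,\qquad \|\rho\|_2=\Oc(\eta^2),\qquad
\E\rho=\frac{\eta^2}2\,b'b+\Oc(\eta^3).
\end{equation}
Here and below, a function written without an argument is evaluated at $\theta$.
\end{Definition}

\subsection{First Step: One-step Difference in Discrete-time Update}

Let $D=-\eta U-\eta^2V+r$. Assumption \ref{ass:3} and \eqref{eq:reading} give
\eqref{eq:C1}. Assumptions \ref{ass:1} and \ref{ass:3} justify differentiating
$g$, $I$ and $H$ under the expectation. Separating the terms $i=j$ and $i\ne j$
of $V$, we find
\[
\E U=\nabla g,\qquad \operatorname{Var}U=SS^T,\qquad
\E V=\frac K{2B}\nabla H+\frac{K(B-1)}{2B}\nabla|I|^2.
\]
Since $\frac14\nabla|\nabla G|^2=\frac12b_0'b_0$, definition \eqref{eq:coef} says
that $b=-\E U-\eta\,\E V-\frac\eta2b_0'b_0$. Thus $D=\eta(b+\xi)+\rho$ with
\[
\xi=\E U-U,\qquad \rho=\frac{\eta^2}2\,b_0'b_0+\eta^2(\E V-V)+r.
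\]
Now \eqref{eq:C2} follows from \eqref{eq:reading} and $b_0'b_0=b'b+\Oc(\eta)$.
This proves the first lemma.

\begin{Lemma}\label{lem:train}
Under Assumptions \ref{ass:1}--\ref{ass:3}, the training dynamic
\eqref{eq:train}, \eqref{eq:reading} is consistent.
\end{Lemma}

\subsection{Second Step: One-step Difference in Continuous-time Approximation}

Because of the factor $\sqrt\eta$ in \eqref{eq:sde}, the diffusion moves by only
$\Oc(\eta)$ in time $\eta$. Freezing its coefficients therefore gives the required
decomposition.

\begin{Lemma}\label{lem:sde}
Under Assumption \ref{ass:2}, the chain $\{\Theta_{t\eta}\}_{t=0,1,\dots}$ is
consistent.
\end{Lemma}

\subsection{Third Step: Error Bound of Approximation}

The \emph{coin-tossing chain} moves from $\theta$ to $F_\zeta(\theta)$, where
$\zeta$ is uniform on $\{-1,1\}^{d_\theta}$ and
\begin{equation}\label{eq:coin}
F_\zeta(\theta):=\theta+\eta\,b\Big(\theta+\frac\eta2b(\theta)\Big)
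 +\eta\,S(\theta)\zeta.
\end{equation}
The midpoint produces the term $\frac{\eta^2}2b'b$ of \eqref{eq:C2} without using
up a derivative of $b$. Comparison with this chain yields the next lemma, in which
the two given chains need not depend smoothly, or even continuously, on the state.

\begin{Lemma}\label{lem:compare}
Under Assumption \ref{ass:2}, let $X$ and $Y$ be consistent chains started at
$\theta_0$. Then for every $f\in\Gc^3$,
\[
\max_{t\le N}|\E f(X_t)-\E f(Y_t)|\le C\eta^2.
\]
\end{Lemma}

The three lemmas together give the theorem of \cite{GGL}.

\begin{Theorem}[Approximation]\label{thm:main}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold. Let $\{\theta_t\}$ be the training
dynamic \eqref{eq:train}, \eqref{eq:reading}, and let $\Theta$ solve
\eqref{eq:sde} with $\Theta_0=\theta_0$. For every $f\in\Gc^3$ there is a constant
$C$ such that, for all $\eta\in(0,1\wedge T)$,
\begin{equation}\label{eq:main}
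\max_{t=0,\dots,N}\big|\E f(\theta_t)-\E f(\Theta_{t\eta})\big|\le C\eta^2.
\end{equation}
\end{Theorem}

\subsection{Approximation under a Local Remainder Bound}\label{sec:local}

The results of this subsection are not needed for Theorem \ref{thm:main}. They
describe what Assumptions \ref{ass:1}--\ref{ass:3} give when nothing is known about
the remainder at infinity.

\begin{Theorem}[Local remainder]\label{thm:local}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold. In place of \eqref{eq:reading},
suppose only that $\eta^{-3}\|r(\theta)\|_2$ is bounded, uniformly in $\eta$, on
each bounded set of $\theta$. Then \eqref{eq:main} holds for every $f\in\Gc^3$ with
$\sup_\eta\max_{t\le N}\|f(\theta_t)\|_3<\infty$, and in particular for every
bounded $f\in\Gc^3$. It holds for all $f\in\Gc^3$ if and only if
$\sup_\eta\max_{t\le N}\|\theta_t\|_m<\infty$ for every $m$.
\end{Theorem}

\begin{Corollary}[Finite training set]\label{cor:finite}
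Let Assumptions \ref{ass:1}--\ref{ass:3} hold, let $\P_x$ have finite support, and
let $\nabla R$ be locally Lipschitz. Then the iterates of the algorithm
\eqref{eq:algo} satisfy \eqref{eq:main} for every $f\in\Gc^3$.
\end{Corollary}

\section{Proofs of Key Results}\label{sec:proof}

We use Taylor's formula in the following form. Suppose that $\psi\in\Cc^k$, that
$|\psi^{(k)}|\le Cw^q$ everywhere, and that $\|Z\|_m\le C_m\eta\,w(\theta)$ for all
$m$. Then, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:taylor}
\E\Big|\psi(\theta+Z)-\sum_{j<k}\frac1{j!}\psi^{(j)}(\theta)[Z,\dots,Z]\Big|
\le C\,\E\big[|Z|^k(w(\theta)+|Z|)^q\big]=\Oc(\eta^k).
\end{equation}

We also use two textbook facts \cite[Sections 3.3 and 5.2--5.4]{KS}, for $m\ge2$.
First, an SDE with Lipschitz coefficients has a unique strong solution. This
solution is Markov, and if started at $\theta$ it satisfies
$\sup_{s\le1}\|w(\Theta_s)\|_m\le C_mw(\theta)$, with $C_m$ depending on the
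coefficients only through their linear growth bound. Second, by the
Burkholder--Davis--Gundy inequality, the It\^o integral of a progressively
measurable process $Z$ bounded in $L^m$ has mean zero and satisfies
$\|\int_0^sZ_u\,dW_u\|_m\le C_m\sqrt s\,\sup_{u\le s}\|Z_u\|_m$.

\paragraph{Proof of Lemma \ref{lem:sde}}
Let $\Theta_0=\theta$ and $D_s:=\Theta_s-\theta$ for $0\le s\le\eta$. The two facts
give
\[
\|D_s\|_m\le C_m(s+\sqrt{\eta s})\,w\le C_m\eta\,w,
\]
which includes \eqref{eq:C1}. Write $D_s=sb+\sqrt\eta\,SW_s+\rho_s$, where
\[
\rho_s:=\int_0^s\big(b(\Theta_u)-b\big)\,du
 +\sqrt\eta\int_0^s\big(S(\Theta_u)-S\big)\,dW_u.
\]
As $b$ and $S$ are Lipschitz, both integrands are $\Oc(\eta)$ in $L^2$. Hence
$\|\rho_s\|_2=\Oc(\eta^2)$, and so $\E D_s=sb+\Oc(\eta^2)$. By \eqref{eq:taylor}
with $\psi=b$ and $k=2$,
\[
\E\rho_\eta=\int_0^\eta\big(b'\,\E D_s+\Oc(\eta^2)\big)\,ds
 =\frac{\eta^2}2\,b'b+\Oc(\eta^3).
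\]
Thus \eqref{eq:C2} holds with $\xi=SW_\eta/\sqrt\eta$ and $\rho=\rho_\eta$. \qed

\paragraph{Proof of Lemma \ref{lem:compare}}
The coin-tossing chain is consistent: \eqref{eq:C1} follows from the linear growth
of $b$ and $S$, and \eqref{eq:C2} holds with $\xi=S\zeta$ and
$\rho=\eta\big(b(\theta+\frac\eta2b)-b\big)$, by \eqref{eq:taylor}. By the triangle
inequality, it suffices to compare $X$ with this chain. Its transition operator is
the finite average $Q\phi:=2^{-d_\theta}\sum_\zeta\phi\circ F_\zeta$. Let $P$ be
the transition operator of $X$.

\emph{Smoothness.} By Assumption \ref{ass:2}, for all large $p$ each map
$F=F_\zeta$ satisfies
\[
w(F)\le aw,\qquad |F'|\le a,\qquad |F''|,\,|F'''|\le C\eta\,w^p,
\qquad\text{where }a=1+C\eta.
\]
Fix such a $p$, large enough that the seminorm
\[
[\phi]:=\max_{k=1,2,3}\ \sup_\theta\frac{|\phi^{(k)}(\theta)|}{w(\theta)^{kp}}
\]
is finite for $\phi=f$. If $[\phi]\le1$, then $|\phi^{(k)}(F)|\le a^{3p}w^{kp}$,
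and the chain rule gives
\begin{align*}
|(\phi\circ F)'|&\le a^{3p}\,w^p|F'|,\\
|(\phi\circ F)''|&\le a^{3p}\big(w^{2p}|F'|^2+w^p|F''|\big),\\
|(\phi\circ F)'''|&\le a^{3p}\big(w^{3p}|F'|^3+3w^{2p}|F'||F''|+w^p|F'''|\big).
\end{align*}
The $k$-th line is at most $(1+C\eta)w^{kp}$. Averaging over $\zeta$ gives
$[Q\phi]\le(1+C\eta)[\phi]$, and so
\begin{equation}\label{eq:stable}
[Q^nf]\le e^{CT}[f],\qquad n\le N.
\end{equation}

\emph{One step.} By \eqref{eq:C2} and the Cauchy--Schwarz inequality, both chains
satisfy
\[
\E D=\eta b+\frac{\eta^2}2\,b'b+\Oc(\eta^3),\qquad
\E[DD^T]=\eta^2(bb^T+SS^T)+\Oc(\eta^3).
\]
Hence \eqref{eq:taylor} with $k=3$ gives, with $C$ and $q$ independent of $\phi$,
\begin{equation}\label{eq:onestep}
|P\phi-Q\phi|\le C\eta^3[\phi]\,w^q.
\end{equation}

\emph{Summation.} By \eqref{eq:C1} and Minkowski's inequality,
$\|w(\theta+D)\|_m\le(1+C_m\eta)w(\theta)$. Conditioning on each step in turn gives
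\begin{equation}\label{eq:moments}
\|w(X_n)\|_m\le e^{C_mT}w(\theta_0),\qquad n\le N.
\end{equation}
Finally, for $t\le N$, telescoping the sequence $\E[(Q^{t-n}f)(X_n)]$ gives
\[
\E f(X_t)-Q^tf(\theta_0)
=\sum_{n=0}^{t-1}\E\Big[\big((P-Q)Q^{t-1-n}f\big)(X_n)\Big].
\]
There are at most $T/\eta$ terms, and by \eqref{eq:stable}--\eqref{eq:moments} each
has absolute value at most $C\eta^3$. \qed

\paragraph{Proof of Theorem \ref{thm:main}}
By Lemmas \ref{lem:train} and \ref{lem:sde}, Lemma \ref{lem:compare} applies to
$X_t=\theta_t$ and $Y_t=\Theta_{t\eta}$. \qed

\medskip
The rest of this section proves the complements of Section \ref{sec:local}.

\paragraph{Proof of Theorem \ref{thm:local}}
Fix $\mu\ge\E\ell(x)$ and put $M:=w(\theta_0)e^{(\mu+2)T+1}$. Define a chain $X$
from $\theta_0$, using the same batches as $\{\theta_t\}$, as follows. From a state
with $w\le M$, it takes the step \eqref{eq:train} with $r$ replaced by
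$r\mathbf 1_{\{|r|\le\eta\}}$. From any other state, it takes an independent
coin-tossing step. On $\{w\le M\}$, Assumption \ref{ass:1} bounds $|V|$ by a
constant, so \eqref{eq:reading} holds there for the truncated remainder. The
computation for Lemma \ref{lem:train} treats one state at a time. Hence $X$ is
consistent, and \eqref{eq:main} holds with $X_t$ in place of $\theta_t$.

Let $\Lambda_t$ be the average of $\ell$ over the batch at step $t$. Let $A$ be the
event that $\eta\sum_{t<N}\Lambda_t>\mu T+1$, or that the truncation alters one of
the first $N$ steps of $X$. The $\Lambda_t$ are i.i.d.\ with all moments finite, so
Markov's inequality gives
\[
\P(A)\le\eta^6\,\E\Big(\sum_{t<N}(\Lambda_t-\E\Lambda_t)\Big)^6
 +N\eta^{-2}\sup_{w(\theta)\le M}\|r(\theta)\|_2^2
 \le C\eta^6N^3+CN\eta^4\le C\eta^3.
\]
Choose $\eta_0>0$ with $\eta_0|V|\le1$ on $\{w\le M\}$, and let $\eta\le\eta_0$. An
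unaltered step from this set multiplies $w$ by at most $1+\eta(\Lambda_t+2)$. By
induction, almost surely outside $A$,
\begin{equation}\label{eq:confine}
\theta_t=X_t\quad\text{and}\quad
w(\theta_t)\le w(\theta_0)\exp\Big(\eta\sum_{n<t}(\Lambda_n+2)\Big)\le M,
\qquad t\le N.
\end{equation}
H\"older's inequality, the hypothesis on $f$ and \eqref{eq:moments} now give
\[
|\E f(\theta_t)-\E f(X_t)|
\le\big(\|f(\theta_t)\|_3+\|f(X_t)\|_3\big)\,\P(A)^{2/3}\le C\eta^2.
\]
For $\eta>\eta_0$ the left side is bounded, so the same estimate holds with a
larger $C$. This proves the first assertion, and with it the sufficiency of bounded
moments. For necessity, take $f(\theta)=|\theta|^{2m}$ with $m$ a positive integer
in \eqref{eq:main}, and apply \eqref{eq:moments} to $\Theta_{t\eta}$. \qed

\paragraph{Proof of Corollary \ref{cor:finite}}
Define $r$ so that \eqref{eq:train} is the update \eqref{eq:algo}, and let $\theta$
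range over a bounded set. By continuity the $\delta_k$ stay in a fixed compact set,
so \eqref{eq:algo} gives $|\delta_k|\le C\eta$. Since $\nabla_xL$ and $\nabla R$
are locally Lipschitz and $\nabla R(0)=0$, it follows that
\[
\Big|\delta_K-\frac{K\eta}B\sum_{i=1}^B\nabla_xL(\theta,\widehat x_i)\Big|
\le C\eta^2.
\]
Expanding the $\Cc^2$ function $\nabla_\theta L(\theta,\cdot)$ to first order gives
$|r(\theta)|\le C\eta^3$ for every batch. In the preceding proof, take $\mu$ to be
the maximum of $\ell$ on the training set. After decreasing $\eta_0$, we have
$\P(A)=0$ for $\eta\le\eta_0$, so $w(\theta_t)\le M$ by \eqref{eq:confine}. For
$\eta\ge\eta_0$ there are at most $T/\eta_0$ steps, and each iterate is one of
finitely many continuous functions of $\eta\in[\eta_0,1]$. The iterates are
therefore uniformly bounded, and Theorem \ref{thm:local} applies. \qed

\section{Examples}\label{sec:examples}

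For unbounded data, Assumptions \ref{ass:1}--\ref{ass:3} alone do not imply
\eqref{eq:main}. The first example shows that the remainder $r$ must be controlled.
The second shows the same for the terms $i\ne j$ of $V$.

\paragraph{The remainder}
Take $d=d_\theta=B=K=1$, let $\P_x(\{n\})=2^{-n}$ for $n\ge1$, and set
$L(\theta,x)=x+\theta\,4^x\sin^2(\pi x)$. On the support, $\nabla_xL=1$ and
$\nabla_\theta L=\nabla_{x\theta}L=0$. Assumptions \ref{ass:1}--\ref{ass:3} hold,
and $\Theta$ is constant. However, \eqref{eq:algo} gives
$\theta_1=\theta_0-\eta\,4^{\widehat x_1+\eta}\sin^2(\pi\eta)$, so
$\E\theta_1=-\infty$.

\paragraph{The cross terms}
Take $d_\theta=K=1$, $B=2$, $\theta_0=0$, and consider \eqref{eq:train} with $r=0$.
Write $x=(z,u_1,u_2,s_1,s_2)$. Under $\P_x$, let $u_1=u_2=0$, let $z$ be standard
normal, and let $s_1,s_2$ be uniform signs, all independent. Set
\begin{gather*}
\gamma(\theta):=e^{\theta^4},\qquad
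\kappa(x):=u_1^2+u_2^2+(s_1^2-1)^2+(s_2^2-1)^2,\\
L(\theta,x):=\theta z+e^{-\gamma\kappa}\,(s_1u_1\cos\gamma+s_2u_2\sin\gamma).
\end{gather*}
On the support $\{\kappa=0\}$,
\[
\nabla_\theta L=z,\qquad \nabla_xL=(\theta,s_1\cos\gamma,s_2\sin\gamma,0,0),\qquad
\nabla_{x\theta}L\,\nabla_xL=\theta.
\]
At each other $x$, every derivative of $L-\theta z$ is bounded in $\theta$.
Moreover $b_0=0$, $b_1=-\theta$ and $\Sigma=1$. Thus Assumptions
\ref{ass:1}--\ref{ass:3} hold, and $\Theta$ is an Ornstein--Uhlenbeck process. With
bars denoting batch averages,
\[
V(\theta)=\theta+\tfrac12\big((\bar s_2)^2-(\bar s_1)^2\big)\,\gamma'\sin2\gamma,
\]
and $|(\bar s_2)^2-(\bar s_1)^2|=1$ with probability $1/2$. Since $V(0)=0$, the
iterate $\theta_1$ is centered normal with variance $\eta^2/2$. Substituting
$y=\gamma(\theta)$ gives
\[
\E\big|\gamma'(\theta_1)\sin2\gamma(\theta_1)\big|
=\frac2{\eta\sqrt\pi}\int_1^\infty|\sin2y|\,e^{-\sqrt{\log y}/\eta^2}\,dy=\infty.
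\]
Hence $\E|\theta_2|=\infty$, and \eqref{eq:main} fails for $f(\theta)=\theta^2$. By
Theorem \ref{thm:local}, it still holds for every bounded $f\in\Gc^3$.

\end{document}
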